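# CONDITIONAL DIFFUSION WITHOUT RELATIVE REGULARITY: FROM ROUGH SCORES TO ACCURATE SAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent guarantee for gradient-trained conditional diffusion assumes that derivatives of the data law in the condition are dominated by the law itself. This relative regularity can fail when a mixture weight reaches zero or a support moves. We determine what happens without it, at a fixed diffusion stopping time.

For laws with $k$ ordinary derivatives in the condition, the minimax squared score error is $N^{-2k/(2k+d_y)}+N^{-\theta k/(k+d_y)}$ up to $N^{o(1)}$ factors. The exponent $\theta\in[1,2]$ is an explicit function of the signal-to-noise ratio. Score estimation therefore becomes polynomially harder below a critical noise level, although the minimax total-variation rate does not change.

For wide deep ReLU denoisers trained by gradient descent, we find the exact sample exponent of score estimation over infinitely smooth laws. It grows linearly with the dimension, whereas relative regularity keeps it below four. Finally, one additional scalar network and a set of decoy inputs restore the known sampling rate with no relative regularity.

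## 1 Introduction

A conditional denoiser is a quotient of two Gaussian integrals of the law $\mu_y$ of the data given the condition $y$. Noise makes this quotient smooth in the observation. It does not smooth the dependence on $y$, and the denominator is tiny in the tails.

Anonymous (2027), cited below as [S], handles the denominator by assuming
$$|\partial_y^\alpha\mu_y|(dz)\le \operatorname{poly}(|y|,|z|)\,\mu_y(dz),\qquad 1\le|\alpha|\le k. \tag{1}$$
Put $D=d_x+d_y$ and $\bar k=\min\{k,(D+2)/2\}$. Under (1) and uniform exponential tails, [S] shows that a gradient-trained deep ReLU denoiser samples to total-variation (TV) accuracy $\varepsilon$ from $\widetilde O(\varepsilon^{-2-(D+1)/\bar k})$ observations.

Condition (1) admits a mixture of two fixed laws with a logistic weight. It can exclude the same mixture with weight $\frac12\sin^2y$, which is just as smooth. This suggests a question:

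*How much of the relative regularity (1) does Gaussian noise supply by itself, and what does the missing part cost?*

**Our answer.** The cost depends on one signal-to-noise ratio $r$. When $r$ is large, every score estimator loses a power of $N$, and the training procedure of [S] loses a power that depends on the data dimension. Sampling accuracy need not suffer, but no bound through squared score error or KL divergence can give its optimal rate.

**Technical approach.** For the minimax rate, we estimate the local masses of $\mu_y$ with an accuracy that improves as they shrink. For gradient descent, we show that the denoiser changes abruptly only in thin layers around near-zeros of the noised density. For sampling, we bound TV linearly in the $L^1$ denoising error.

**Contributions.**

1. **A noise-dependent minimax exponent** for conditional score estimation, with matching bounds (Theorem 1).
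2. **The exact cost for gradient descent**, with a lower bound on one fixed mixture at every training duration (Theorem 2).
3. **Finite neural training without (1)**, with the sampling exponent of [S] on a strictly larger class (Theorem 3).

Table 1: Exponents $a$ for which $N=\varepsilon^{-a+o(1)}$ observations give error $\varepsilon$. The quantities $\theta$ and $\zeta$ are defined in (3).

| Result | Needs (1) | Method | Root score error | TV |
|---|---|---|---|---|
| [S] | yes | GD | $\le2+\frac{D+1}{\bar k}$ | $\le2+\frac{D+1}{\bar k}$ |
| Theorem 1 | no | minimax | $\max\{2+\frac{d_y}k,\frac2\theta(1+\frac{d_y}k)\}$ | $2+\frac{d_y}k$ |
| Theorem 2, $k=\infty$ | no | GD of [S] | $\mathsf p=4-\frac2{D+2}+\zeta\frac{(D+1)^2}{D+2}$ | $\le\mathsf p$ |
| Theorem 3 | no | GD with decoys | $\le4+\frac{2(D+1)}{\bar k}$ | $\le2+\frac{D+1}{\bar k}$ |

## 2 Problem Setup: Conditional Denoising and Sampling

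The dimensions $d=d_x\ge1$ and $d_y\ge1$, the stopping time $t_0>0$, and all class constants are fixed, and $N$ is large. We write $a\lesssim b$ if $a\le C_\epsilon N^\epsilon b$ for every $\epsilon>0$, and $a\approx b$ if also $b\lesssim a$. Put $s=(D+2)/2$ and $\gamma=(D+1)/(D+2)$.

**Data and forward diffusion.** The sample consists of $N$ independent copies of $(X_0,Y)$. Let $X_t=\alpha_tX_0+\sigma_tZ$, where $\alpha_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$, and $Z$ is independent with standard Gaussian density $\phi$. Set
$$\xi=x/\sigma_t,\qquad \omega_t=\alpha_t/\sigma_t,\qquad K_t(x,z)=\sigma_t^{-d}\phi(\xi-\omega_tz).$$
The noised density is $p=p_t(x\mid y)=\int K_t(x,z)\,\mu_y(dz)$. The denoiser is $f^\star(x,y,t)=\mathbb E[X_0\mid X_t=x,Y=y]$, and the score is $(\alpha_tf^\star-x)/\sigma_t^2$.

**Times and risks.** We use the grid $t_j=t_0+j\Delta$, with $\Delta=1/N$ and $0\le j\le M=N\lceil\log N\rceil$. Let $U=(X_t,Y,t)$, where $t=t_j$ with probability $\pi_j\propto\alpha_{t_j}^2/\sigma_{t_j}^4$ for $1\le j\le M$. Define
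$$\mathcal R(f)=\mathbb E|f-f^\star|^2(U),\qquad \mathcal R_1(f)=\sum_j\pi_j\big(\mathbb E|f-f^\star|(X_{t_j},Y,t_j)\big)^2 .$$
Up to constant factors, $\mathcal R$ is the time-integrated squared score error.

**Sampler.** As in [S], start from $\widehat X_M\sim N(0,I)$ and iterate
$$\widehat X_j=a_j\widehat X_{j+1}+c_jf(\widehat X_{j+1},y,t_{j+1})+\sqrt{e^{2\Delta}-1}\,Z_j, \tag{2}$$
where $a_j=e^\Delta-2(e^\Delta-1)/\sigma_{t_{j+1}}^2$ and $c_j=2(e^\Delta-1)\alpha_{t_{j+1}}/\sigma_{t_{j+1}}^2$. Let $\mathcal T(f)$ be the TV distance between the law of $\widehat X_0$ and $p_{t_0}(\cdot\mid y)$, averaged over $y\sim P_Y$.

**Plain training.** This is the procedure of [S, Section 2]. Let $B=C_0\log N$ with $C_0$ large. Each clean pair gives one frozen copy of $U$, which is mapped to the sphere by $\psi(u)=(u/B,1)/\sqrt{1+|u|^2/B^2}$.

Each coordinate of $X_0$ is clipped to $[-B,B]$, divided by $B$, and fitted by its own ReLU network. The networks have fixed depth $L\ge3$, equal hidden widths, and Gaussian initialization, and their initial output is subtracted. All layers take $R$ full-batch gradient steps on the squared loss, with step size $\eta\le1/(4L)$. Multiplying the outputs by $B$ gives $\widehat f_R$.

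Widths exceed the polynomial threshold (I3) of Appendix B. Expectations for trained networks are over the training data, for any initialization in the event of (I3). That event has probability at least $1-1/N$.

## 3 Assumptions

**Assumption 3.1 (Tails).** *For some $A\ge1$ and $\kappa\in(0,\infty]$, and all $u\ge0$,*
$$\mathbb P(|X_0|+|Y|>u)\le Ae^{-u/A},\qquad \sup_y\mu_y(|z|>u)\le Ae^{-u^2/(2\kappa^2)}.$$

The second condition is void when $\kappa=\infty$. That case contains the tail class of [S].

**Assumption 3.2 (Smooth conditional expectations).** *For integers $k\ge1$ and $J\ge0$, and every $\varphi\in C_b^J(\mathbb R^d)$, the function $y\mapsto\mu_y(\varphi)=\int\varphi\,d\mu_y$ is $C^k$ on $\mathbb R^{d_y}$, with*
$$|\partial_y^\alpha\mu_y(\varphi)|\le A(1+|y|)^A\|\varphi\|_{C^J},\qquad|\alpha|\le k.$$

Call the resulting class $\mathcal M(k,\kappa)$. In $\mathcal M(\infty,\kappa)$, Assumption 3.2 holds for every $k$, with prescribed constants $A_k,J_k$.

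The assumptions of [S] imply Assumption 3.2 with $J=0$. The choice $J=k$ covers $X_0=G(Y,W)$ when $W$ is independent of $Y$ and $G$ has bounded $y$-derivatives of orders $1,\dots,k$. This includes moving point masses and $X_0=Y+Z$, the two non-examples in [S, Appendix H].

## 4 Main Results

Define
$$r=\frac{\kappa^2}{e^{2t_0}-1},\qquad \zeta=\frac r{1+r},\qquad
\theta=\begin{cases}2-2r,&r\le1/3,\\ (1+r)^2/(4r),&1/3\le r\le1,\\ 1,&r\ge1,\end{cases} \tag{3}$$
with $\zeta=1$ when $r=\infty$. Also put
$$\mathfrak r_N(\vartheta)=N^{-2k/(2k+d_y)}+N^{-\vartheta k/(k+d_y)} .$$

**Theorem 1 (Minimax rates).** *Let $k<\infty$ and let $A$ be a sufficiently large constant.*

*(a) Over all estimators based on the clean sample,*
$$\inf_{\widehat f}\sup_{\mathcal M(k,\kappa)}\mathbb E\,\mathcal R(\widehat f)\approx\mathfrak r_N(\theta).$$
*The lower bound also holds for estimating $p_{t_0}$ in averaged squared Hellinger distance, and hence in KL divergence.*

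*(b) The minimax averaged TV error for $p_{t_0}$ is $\approx N^{-k/(2k+d_y)}$. One denoiser attains the rate in (a) and, through the sampler (2), this TV rate.*

The classical score rate survives exactly when $\theta\ge1+d_y/(2k+d_y)$. For example, take $k=d_y=\kappa=1$. The exponent of $1/N$ is $1/2$ for $t_0\le\frac12\log2$, then rises continuously, and equals $2/3$ for $t_0\ge\log2$.

**Theorem 2 (Exact exponent of plain training).** *Put*
$$\mathsf p=4-\frac2{D+2}+\zeta\,\frac{(D+1)^2}{D+2}.$$

*(a) There is a deterministic $R_\star\le\lceil N/\eta\rceil$ such that, uniformly over $\mathcal M(\infty,\kappa)$,*
$$\mathbb E\,\mathcal R(\widehat f_{R_\star})\lesssim N^{-2/\mathsf p},\qquad \mathbb E\,\mathcal T(\widehat f_{R_\star})\lesssim N^{-1/\mathsf p}.$$

*(b) Let $X_0=(X,0,\dots,0)$, where*
$$X\mid Y=y\ \sim\ \big(1-\tfrac12\sin^2y_1\big)\operatorname{Unif}[-1,1]+\tfrac12\sin^2y_1\cdot\Pi. \tag{4}$$
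*Here $\Pi=N(0,\kappa^2)$ if $\kappa<\infty$, and $\Pi$ is standard Laplace otherwise. The coordinates of $Y$ are independent on $(0,1)$. The first has density $1/(y\log^2(e/y))$ and the others are uniform. This law lies in $\mathcal M(\infty,\kappa)$ for suitable class constants, and*
$$\inf_{R\ge0}\mathbb E\,\mathcal R(\widehat f_R)\gtrsim N^{-2/\mathsf p}.$$

With a logistic weight in (4), [S] gives the exponent $4-2/(D+2)$. Dropping (1) adds the last term of $\mathsf p$. For exponential tails, $\mathsf p=D+4-1/(D+2)$. For $\kappa=1$, the added term is proportional to $\zeta=e^{-2t_0}$.

**Decoy training.** Toss an independent fair coin $I\in\{0,1\}$ for each frozen example. If $I=0$, replace its noisy observation by a draw from the density $q$ of $N(0,(\log N)^4I_d)$. Train $d+1$ networks as before. Network $\widehat a_0$ has label $I$, and network $\widehat a_i$ has label $I$ times the $i$th normalized clipped coordinate. Output
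$$\widehat f_i=B\operatorname{rat}(\widehat a_i,\widehat a_0),$$
where $\operatorname{rat}(u,v)$ is $u/v$ clipped to $[-1,1]$ if $v>0$, and zero otherwise.

**Theorem 3 (Finite training without relative regularity).** *Run decoy training for $R=\lceil\eta^{-1}N^{(D+2)/(2\bar k+D+1)}\rceil$ steps. Uniformly over $\mathcal M(k,\infty)$,*
$$\mathbb E\,\mathcal T(\widehat f)+\mathbb E\,\mathcal R(\widehat f)\lesssim N^{-\bar k/(2\bar k+D+1)}.$$

Thus $\varepsilon^{-2-(D+1)/\bar k-o(1)}$ observations again suffice for TV error $\varepsilon$. On the law (4), decoy training has $\mathbb E\mathcal R\lesssim N^{-1/4}$ in every dimension, while plain training has $\mathbb E\mathcal R\gtrsim N^{-2/(\zeta D)}$.

## 5 Proof Overview: From Vanishing Mass to Conditional Sampling

### 5.1 Rare components determine the minimax risk

A component of mass $m\approx N^{-k/(k+d_y)}$ can appear and disappear as $y$ varies without being detected. The tail condition lets it sit at distance $\kappa\sqrt{2\log(1/m)}$. It then contributes $m^\theta$ to the squared score error but at most $m$ to TV. Appendix D shows that nothing is worse than this or an ordinary perturbation of the bulk.

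### 5.2 Thin layers determine the training rate

In (4), consider a point where the noised bulk has density $\tau$. The second component contributes about $y_1^2\tau^{1-\zeta}$ there, so the denoiser switches components across a layer of width $\tau^{\zeta/2}$.

Missing the layer costs risk $\tau$. Resolving it costs squared kernel norm $\tau^{-\zeta(D+1)/2}$. Appendix E proves that this is the worst case and balances it against the variance.

### 5.3 First moments determine sampling accuracy

If the numerator and denominator of a quotient have error $e$, the density-weighted absolute error of the quotient is of order $e$, however small the denominator is. Appendix C proves $\mathcal T\lesssim\mathcal R_1^{1/2}+N^{-1/2}$ for bounded denoisers. These two facts give the TV upper bounds in Theorems 1 and 3.

## 6 Conclusion

Without relative regularity, conditional scores can be polynomially harder to learn while conditional sampling keeps its rate.

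The results concern fixed $t_0$ and leave $N^{o(1)}$ factors undetermined. Theorem 2(b) bounds score error for deterministic durations and wide networks. It is not a TV lower bound. Theorem 3 recovers the exponent of [S], which remains larger than the minimax exponent.

## A Related Work and Detailed Comparisons

**Conditional diffusion.** The training procedure and the tools (I1)–(I4) below come from [S], whose network-to-kernel comparison builds on Zhou et al. (2026). Fu et al. (2024) prove two upper bounds for conditional score approximation. The exponent under plain Hölder smoothness is half the exponent under a Gaussian factorization bounded below. Theorem 1 identifies when a loss of this kind is statistically unavoidable in the conditioning variable.

**Scores versus distributions.** The preprints arXiv:2612.20249 and arXiv:2612.27425 treat unconditional mixtures. The second separates distribution learning from score learning in high dimension. Our separation is in the exponent of $N$, at fixed dimension and noise level. Jung and Gao (2026) compare TV and Hellinger distance for compactly supported mixing laws.

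**Borrowed ideas.**

- The function $\theta$ comes from the Hellinger calculation behind the sparse-mixture detection boundary (Ingster, 1997; Donoho and Jin, 2004; Cai and Wu, 2012).
- Pointwise rates that improve near zeros are due to Patschkowski and Rohde (2016) for smoothness up to two, and to Ray and Schmidt-Hieber (2015) under a flatness condition. Lemma D.1 is an integrated version that needs neither restriction. Its first step is a standard entropy bound for likelihoods; see Bilodeau et al. (2023) for conditional KL rates.
- Lemma E.1 uses the positivity argument of Glaeser (1963).
- Decoys come from noise-contrastive estimation (Gutmann and Hyvärinen, 2010).
- Proposition C.1 combines heat-kernel estimates for bounded drifts, as in Bencheikh and Jourdain (2022), with the adjoint method. Mimikos-Stamatopoulos et al. (2024) and Giapitzakis et al. (2026) use that method with $L^2$ score errors.

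## B Common Estimates and Imported Results

### B.1 Truncation

Let $\rho=(\log N)^{2/3}$ if $\kappa<\infty$, and $\rho=\log^2N$ otherwise. In the first case, $e^{C\rho}\lesssim1$ for every constant $C$. Put $\Omega=\{|x|\le2\rho,\ |y|_\infty\le\log^2N\}$. Take smooth $[0,1]$-valued cutoffs, with derivatives $\lesssim1$, as follows:

- $\chi(z)$ equals one for $|z|\le\rho$ and vanishes for $|z|\ge2\rho$.
- $\Xi(x,y,t)$ equals one on $\Omega\times[t_0,t_M]$ and vanishes outside $2\Omega\times[t_0-1/\log N,t_M+1]$.

Define
$$P=\int K_t\chi\,d\mu_y,\qquad P_i=\int z_iK_t\chi\,d\mu_y,\qquad \bar f_i=P_i/P,$$
with $0/0=0$. Then $|\bar f|\le2\rho$ and
$$f^\star(U)-\bar f(U)=\mathbb E\big[(X_0-\bar f(U))(1-\chi(X_0))\mid U\big].$$
Assumption 3.1 and Jensen's inequality show that $\mathcal R(\bar f)$, $\mathbb E_Y\int(p-P)\,dx$, and $\mathbb P((X_t,Y)\notin\Omega)$ decay faster than every power of $N$. For denoisers of size $\lesssim1$, we may therefore replace $f^\star,p$ by $\bar f,P$ and restrict to $\Omega$.

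Similarly, let $f_B$ be the conditional mean of the clipped $X_0$ given $U$. For large $C_0$, $\mathcal R(f_B)\le N^{-2}$.

On the supports of the cutoffs, each derivative of $K_t$ in $(x,t,z)$ is $\lesssim K_t$ in absolute value. By Assumption 3.2, the derivatives of $P$ and $P_i$ of order at most $k$ in $y$, and of any fixed order in $(x,t)$, are $\lesssim1$ there.

If $\kappa<\infty$, then for these $(x,t)$ and every $y$,
$$\phi(\xi)\lesssim P\lesssim\phi(\xi)^{1/(1+\kappa^2\omega_t^2)}. \tag{5}$$
The lower bound holds because a fixed ball has $\mu_y$-mass at least $1/2$. The upper bound follows from
$$|\xi-\omega_tz|^2+\frac{|z|^2}{\kappa^2}\ge\frac{|\xi|^2}{1+\kappa^2\omega_t^2},\qquad \int\chi\, e^{|z|^2/2\kappa^2}d\mu_y\le C\rho^2.$$

We also use an elementary bound for quotients. If $|u|\le v$ and $v>0$, then
$$\Big|\operatorname{rat}(\widehat u,\widehat v)-\frac uv\Big|\le\min\Big\{2,\ \frac{4(|\widehat u-u|+|\widehat v-v|)}v\Big\}. \tag{6}$$
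If $\widehat v\ge v/2$, subtract the two quotients. Otherwise the second entry of the minimum is at least two.

### B.2 Results imported from [S]

Let $\mathcal H$ be the RKHS of the limiting neural tangent kernel $\mathsf k$. We view its elements as functions of $u$ through $\psi$. Let $\Sigma$ and $\Sigma_N$ be the population and empirical covariance operators on $\mathcal H$.

**(I1)** The kernel has diagonal $L$, and $\mathcal H=H^s(\mathbb S^{D+1})$ with equivalent norms ([S, Remark E.4, Theorem E.10]; Bietti and Bach, 2020).

Since $\psi$ and its inverse have derivatives $\lesssim1$ over $\operatorname{supp}\Xi$, the chain rule and interpolation give two consequences. First, $\|g\|_{\mathcal H}\lesssim\|g\|_{H^s(\mathbb R^{D+1})}$ for $g$ supported there. Second, $\|\Xi g\|_{H^s(\mathbb R^{D+1})}\lesssim\|g\|_{\mathcal H}$ for all $g\in\mathcal H$.

**(I2)** For every design and $0<\lambda\le1$, $\operatorname{tr}[\Sigma_N(\Sigma_N+\lambda)^{-1}]\le C\lambda^{-\gamma}$. If $N\lambda\ge C\log N$, then with probability at least $1-N^{-3}$,
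$$\tfrac12(\Sigma+\lambda)\preceq\Sigma_N+\lambda\preceq\tfrac32(\Sigma+\lambda). \tag{7}$$
See [S, Proposition E.19, Lemma E.20].

**(I3)** Suppose the widths exceed $N^6(1+\eta R)^{13}$ by a suitable polylogarithmic factor. Then the following holds on an initialization event of probability at least $1-1/N$. For every training set with labels $Z_i\in[-1,1]$, each trained network is within $1/N$, in $L^2$ of any input law, of
$$g_R=\Phi_R(\Sigma_N)\frac1N\sum_iZ_i\,\mathsf k(U_i,\cdot),\qquad \Phi_R(v)=\eta\sum_{j<R}(1-\eta v)^j.$$
See [S, Corollary C.11, Theorem C.12]. It therefore suffices to analyze $g_R$.

**(I4)** For every $j$, the law of $\widehat X_j$ in (2) is within averaged TV distance $\lesssim\mathcal R(f)^{1/2}+N^{-1/2}$ of $p_{t_j}$. This is the path-space bound of Benton et al. (2024), averaged over $Y$ as in [S, Lemmas C.1–C.3]. Its KL form is linear in the conditional second moment, so only $\mathbb E|X_0|^2$ enters.

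We need the early-stopping bound of [S, Theorem E.24] with the norm of the iterate retained. Below, $\|\cdot\|$ is the population $L^2$ norm.

**Lemma B.1.** *Let $a$ be the regression function of the labels, and let $\lambda=1/(\eta R)\in[C\log N/N,1]$. For every $g\in\mathcal H$,*
$$\mathbb E\|g_R-a\|^2+\lambda\,\mathbb E\|g_R\|_{\mathcal H}^2\le C\big(\|g-a\|^2+\lambda\|g\|_{\mathcal H}^2+\lambda^{-\gamma}/N\big).$$

*Proof.* On $[0,L]$ we have $0\le1-v\Phi_R(v)\le\lambda/(v+\lambda)$ and $\Phi_R(v)\le2/(v+\lambda)$. Split each label into $g(U_i)$, $(a-g)(U_i)$, and centered noise. The three corresponding parts of $(\Sigma_N+\lambda)^{1/2}(g_R-g)$ have expected squared $\mathcal H$-norms at most
$$\lambda\|g\|_{\mathcal H}^2,\qquad4\|a-g\|^2,\qquad\frac4N\,\mathbb E\operatorname{tr}[\Sigma_N(\Sigma_N+\lambda)^{-1}].$$
With (I2), this bounds the norm term, and it bounds the risk on the event (7). Off that event, use the deterministic bound $\|g_R\|_{\mathcal H}^2\le\sup_vv\Phi_R(v)^2\le N$. ∎

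## C Sampling from First-Moment Denoising Error

**Proposition C.1.** *If $f$ is measurable and $\sup|f|\lesssim1$, then $\mathcal T(f)\lesssim\mathcal R_1(f)^{1/2}+N^{-1/2}$.*

*Proof.* Choose $1\le\bar B\lesssim1$ bounding both $|f|$ and $|f_B|$. In (2), we have $0<a_j\le1$, $c_j\le C\Delta$, and $c_j^2\le C\Delta\pi_{j+1}$.

Fix $y$ and a test function $|u_0|\le1$. Let $S$ be convolution with the noise in (2), and define
$$u_{j+1}(x)=(Su_j)\big(a_jx+c_jf(x,y,t_{j+1})\big),\qquad G_j=\|\nabla Su_j\|_\infty .$$
Then $|u_j|\le1$, and $u_{j+1}(x)$ differs from $(Su_j)(a_jx)$ by at most $C\Delta\bar BG_j$.

*Gradient bound.* A composition of $n$ copies of $S$, interleaved with the contractions $x\mapsto a_lx$, maps $F$ to $\mathbb EF(ax+vZ)$ for some $a,v$ with $v^2\ge a^2n\Delta$. The result has gradient at most $(n\Delta)^{-1/2}\|F\|_\infty$. Unrolling back to the index $i=j+1-n\ge0$ gives
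$$G_j\le(n\Delta)^{-1/2}+C\bar B\sqrt\Delta\sum_{l=i}^{j-1}(j-l)^{-1/2}G_l .$$
Fix $i$ and induct on $n$, using $\sum_{l=1}^{n-1}(l(n-l))^{-1/2}\le4$. This yields $G_j\le2(n\Delta)^{-1/2}$ whenever $n\Delta\le(8C\bar B)^{-2}$. Taking the largest admissible $n\le j+1$ gives
$$G_j\le\Gamma_j:=C'\big(\bar B+((j+1)\Delta)^{-1/2}\big),\qquad\sum_{j<M}\Delta\Gamma_j^2\lesssim1 .$$

*Comparison.* Let $X'_j$ be the chain (2) driven by $f_B$. Both chains start from the same law, so $\mathbb Eu_0(\widehat X_0)=\mathbb Eu_M(X'_M)$. Telescoping gives
$$|\mathbb Eu_0(\widehat X_0)-\mathbb Eu_0(X'_0)|\le\sum_{j<M}c_j\Gamma_j\,\mathbb E|f-f_B|(X'_{j+1},y,t_{j+1}).$$
Take the supremum over $u_0$ and average over $y$. By (I4), replacing $X'_{j+1}$ by $X_{t_{j+1}}$ changes each averaged expectation by $\lesssim N^{-1/2}$. By Cauchy–Schwarz, the sum is then $\lesssim\mathcal R_1(f)^{1/2}+N^{-1/2}$. Finally, $\mathcal T(f_B)\lesssim N^{-1/2}$ by (I4). ∎

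## D Proof of Theorem 1

Put $\nu=\min\{1,(1-r)/(2r)\}$ for $r\le1$, and $\nu=0$ for $r\ge1$. For $r\le1$, we have $\theta=(1+\nu)(1-\nu r)$.

### D.1 Regression with a nonnegative mean

**Lemma D.1.** *Let $V\in[0,1]$. Suppose $w(y)=\mathbb E[V\mid Y=y]$ vanishes outside the cube $|y|_\infty\le\log^2N$ and has $C^k$ norm at most a known $\Lambda\lesssim1$ on it. From $N$ copies of $(Y,V)$ one can construct $\widehat w\ge0$ such that, for all $\vartheta\in[1,2]$,*
$$\mathbb E\int\frac{(\widehat w-w)^2}{(\widehat w+w)^{2-\vartheta}}\,dP_Y\lesssim\mathfrak r_N(\vartheta).$$

*Proof.* Let $v_0=N^{-k/(k+d_y)}$. Use the levels $v=v_0,2v_0,4v_0,\dots$, ending with the first that is at least one. Put $\epsilon_v=(v/N)^{k/(2k+d_y)}$, so that $\epsilon_{v_0}=v_0$.

*Step 1: one level.* By the Kolmogorov–Tikhomirov entropy bound, the admissible functions $w$ have a sup-norm $\epsilon_v$-net $\mathcal N_v$ with
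$$\log|\mathcal N_v|\lesssim\epsilon_v^{-d_y/k}=N\epsilon_v^2/v.$$
Let $\widehat w_v$ maximize $\mathcal L(g)=\sum_i[(V_i+v)\log(g(Y_i)+v)-g(Y_i)]$ over $\mathcal N_v$. Let $g_0\in\mathcal N_v$ be within $\epsilon_v$ of $w$.

Write $a=g+v$, $b=g_0+v$, and $c=w+v$. For real $x$, we have $e^{Vx}\le1+V(e^x-1)$ and $x\le e^x-1$. So, given $Y$, the logarithm of the exponential moment of one summand of $\frac12(\mathcal L(g)-\mathcal L(g_0))$ is at most
$$\begin{aligned}c\big(\sqrt{a/b}-1\big)-\frac{a-b}2&=-\frac{(\sqrt a-\sqrt b)^2}2+\frac{c-b}{\sqrt b}(\sqrt a-\sqrt b)\\&\le-\frac{(\sqrt a-\sqrt b)^2}4+\frac{\epsilon_v^2}v.\end{aligned}$$
Put $H(g)=\int(\sqrt a-\sqrt b)^2dP_Y$. Since $e^{-x/4}\le1-x/5$ on $[0,1]$,
$$\mathbb Ee^{NH(\widehat w_v)/5}\le\sum_{g\in\mathcal N_v}e^{NH(g)/5}\,\mathbb Ee^{(\mathcal L(g)-\mathcal L(g_0))/2}\le|\mathcal N_v|\,e^{N\epsilon_v^2/v}.$$
Let $D_v=\sqrt{\widehat w_v+v}-\sqrt{w+v}$. Jensen's inequality and the choice of $g_0$ give $\mathbb E\int D_v^2\,dP_Y\lesssim\epsilon_v^2/v$.

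*Step 2: combining the levels.* Let $T_{v_0}(u)=\min(u,v_0)$, and let $T_v(u)=\min(u,v)-\min(u,v/2)$ for $v>v_0$. Then $w=\sum_vT_v(w)$. Define
$$\widehat w=\sum_vT_v(\widehat w_v),\qquad e_v=|T_v(\widehat w_v)-T_v(w)|,\qquad Q_v=\frac{e_v^2}{(\widehat w+w)^{2-\vartheta}}.$$
Since $e_{v_0}\le\min(v_0,\widehat w+w)$, we have $Q_{v_0}\le v_0^\vartheta$. For $v>v_0$, we have $Q_v\le Cv^{\vartheta-1}D_v^2$, by two cases:

- If $w\ge v/4$, this follows from $e_v^2\le8vD_v^2$.
- If $w<v/4$ and $e_v>0$, then $\widehat w_v>v/2$, so $D_v^2\ge v/100$. Also $e_v\le\min(v,\widehat w)$, so $Q_v\le v^\vartheta$.

There are $O(\log N)$ levels, so the risk is $\lesssim\max_vv^{\vartheta-2}\epsilon_v^2$. This expression is a power of $v$, and its maximum is at an endpoint. The two endpoints give the two terms of $\mathfrak r_N(\vartheta)$. ∎

### D.2 Upper bounds

*The estimator.* Take a smooth partition of unity by integer translates $\chi_j$, $j\in\mathbb Z^d$, supported in $|z-j|_\infty\le1$. Only $\lesssim1$ of them meet $\operatorname{supp}\chi$. Fix $|x|\le2\rho$ and a grid time $t$. Let $b_j$ be the maximum of $K_t(x,\cdot)$ on $\operatorname{supp}\chi_j$, and put
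$$\varphi_{j0}=\frac{K_t\chi\chi_j}{b_j},\qquad\varphi_{ji}=\frac12\Big(1+\frac{z_i}{2\rho}\Big)\varphi_{j0}\quad(1\le i\le d),\qquad w_{ji}(y)=\mu_y(\varphi_{ji}).$$
These test functions take values in $[0,1]$ and have $C^J$ norm $\lesssim1$. Moreover,
$$P=\sum_jb_jw_{j0},\qquad P_i=2\rho\sum_jb_j(2w_{ji}-w_{j0}). \tag{8}$$
Apply Lemma D.1 with $V=\varphi_{ji}(X_0)\mathbf 1\{|Y|_\infty\le\log^2N\}$ to obtain $\widehat w_{ji}$.

If $\kappa<\infty$, cap this estimate at $A\exp(-(|j|-\sqrt d)_+^2/2\kappa^2)$. The cap bounds $w_{ji}$, so it does not increase the loss in the lemma. After capping,
$$\widehat w_{ji}+w_{ji}\lesssim e^{-|j|^2/2\kappa^2}. \tag{9}$$
Substitute the estimates in (8). Set $\widehat f_i=2\rho\operatorname{rat}(\widehat P_i/2\rho,\widehat P)$ on $\Omega$, and $\widehat f=0$ elsewhere.

*Reduction to local errors.* Put $e_{ji}=b_j|\widehat w_{ji}-w_{ji}|$. By (6) and the inequality $\min(P,e^2/P)\le2e^2/(e+P)$,
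$$P|\widehat f-\bar f|\lesssim\sum_{j,i}e_{ji},\qquad P|\widehat f-\bar f|^2\lesssim\sum_{j,i}\frac{e_{ji}^2}{e_{ji}+P}. \tag{10}$$
We have $b_j\le C$, and the range of $x$ has volume $\lesssim1$. The first bound in (10) and Lemma D.1 with $\vartheta=2$ give $\mathbb E\mathcal R_1(\widehat f)\lesssim N^{-2k/(2k+d_y)}$. Proposition C.1 proves the upper bound in (b).

For (a), drop the indices and write $u=\widehat w+w$. Since $P\ge b_jw$, we have $e+P\ge b_ju/2$. If $r\ge1$, this already gives $e^2/(e+P)\le C(\widehat w-w)^2u^{\theta-2}$.

If $r<1$, then (5) also gives $e+P\gtrsim\phi(\xi)$. Hence $e+P\gtrsim\phi(\xi)^\nu(b_ju)^{1-\nu}$. We have $b_j\lesssim\phi(\xi-\omega_tj)$, and completing the square shows that
$$\phi(\xi-a)^{1+\nu}\phi(\xi)^{-\nu}=e^{\nu(1+\nu)|a|^2/2}\phi(\xi-(1+\nu)a).$$
By (9), $e^{\omega_t^2|j|^2/2}\lesssim u^{-r}$. Therefore
$$\frac{e^2}{e+P}\lesssim(\widehat w-w)^2u^{-(1-\nu)-\nu(1+\nu)r}=(\widehat w-w)^2u^{\theta-2}.$$
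In both cases, (10) and Lemma D.1 with $\vartheta=\theta$ give $\mathbb E\mathcal R(\widehat f)\lesssim\mathfrak r_N(\theta)$.

### D.3 Lower bounds

Let $Y$ be uniform on $[0,1]^{d_y}$. Let $\Pi_0$ have a smooth density supported in the unit ball, and let $\Pi_a$ be its translate by $ae_1$, with $a\ge3$. Take $\lfloor1/h\rfloor^{d_y}$ disjoint cubes of side $h$. Each carries a rescaled smooth bump $\beta_l\in[0,1]$, equal to one on its middle third. For bits $\iota_l\in\{0,1\}$, set
$$\mu_y=(1-w(y))\Pi_0+w(y)\Pi_a,\qquad w=w_0+m\sum_l\iota_l\beta_l,\qquad m=h^k/\log N.$$
Assumption 3.2 holds for every $J\ge0$.

We use Assouad's lemma in the following form. Suppose flipping any one bit changes the sample law by at most $1/2$ in TV. Suppose also that, at each $y$ in the middle third of that cube, the losses of any estimate under the two alternatives sum to at least $\mathsf d$. Then the minimax averaged loss is at least $c\,\mathsf d$.

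For TV and squared Hellinger loss, $\mathsf d$ can be taken as half the loss between the two noised laws $p^0,p^1$. For denoising at time $t$, it can be taken as
$$\tfrac12\int\min(p^0,p^1)\,|f^0-f^1|^2\,dx. \tag{11}$$
It suffices to consider $t\in[t_0,t_0+1/\log N]$, since these times have total weight $\gtrsim1$. The posterior means within the two components differ by at least one. So $|f^0-f^1|$ is at least the change in the posterior probability of $\Pi_a$.

*Bulk perturbation.* Take $a=3$, $w_0=1/2$, and $h=N^{-1/(2k+d_y)}$. Assumption 3.1 holds for large $A$. Neighboring sample laws have squared Hellinger distance $O(Nh^{d_y}m^2)=o(1)$. On $|\xi|\le1$, the posterior probability changes by at least $cm$. Also $\operatorname{TV}(p^0,p^1)\ge cm$. This gives the lower bound in (b) and the first term in (a), for both losses.

*Rare component.* Take $w_0=0$ and $h=N^{-1/(k+d_y)}$, and set
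$$a+1=\min\{\kappa,1/\omega_{t_0}\}\sqrt{2\log(1/m)}.$$
The mass outside the unit ball is at most $m$ and lies within radius $a+1$, so Assumption 3.1 holds for large $A$. Neighboring sample laws have TV distance at most $Nh^{d_y}m=o(1)$.

Put $r'=\min(r,1)$, so that $e^{-\omega_t^2a^2/2}\approx m^{r'}$. Consider the box $\xi\in(1+\nu)\omega_tae_1+[0,1]^d$. There the noised densities of $\Pi_0$ and $\Pi_a$ are $\approx m^{(1+\nu)^2r'}$ and $\approx m^{\nu^2r'}$, respectively.

Since $(1+2\nu)r'\le1$, both $p^1/p^0-1$ and the posterior probability of $\Pi_a$ under $p^1$ are $\approx m^{1-(1+2\nu)r'}$ on this box. Under $p^0$ that probability is zero. Thus (11) and the squared Hellinger distance are both
$$\gtrsim m^{(1+\nu)^2r'+2-2(1+2\nu)r'}=m^\theta\approx N^{-\theta k/(k+d_y)}.$$
This completes the proof of Theorem 1. ∎

## E Proof of Theorem 2

### E.1 Approximation near zeros of the density

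**Lemma E.1.** *On $\mathcal M(\infty,\kappa)$, for $1/N\le\tau\le1$, the function $g=\Xi P_i/(P+\tau)$ satisfies*
$$\|g-f_i^\star\|^2\lesssim\tau,\qquad\|g\|_{H^s}^2\lesssim\tau^{-\zeta(D+1)/2}.$$

*Proof.* On $\Omega$, $P|g-\bar f_i|^2\le4\rho^2P\tau^2/(P+\tau)^2\le4\rho^2\tau$. This gives the first bound.

For the second, fix $\epsilon>0$, put $\ell_0=N^{-\epsilon}$, and choose an integer $n>\max(2/\epsilon,s+1)$. Fix $(x,t)$ and work over $\operatorname{supp}\Xi$. Let $\ell(y)$ be the largest $\ell\le\ell_0$ such that $P+\tau\le3(P(y)+\tau)$ on the ball of radius $\ell$ about $y$.

*Step 1: derivatives at scale $\ell(y)$.* Taylor's theorem and the equivalence of norms on polynomials give, for $|\alpha|<n$,
$$\ell^{|\alpha|}|\partial^\alpha F(y)|\le C\sup_{|y'-y|\le\ell}\big(|F(y')|+\ell^n|\nabla^nF(y')|\big). \tag{12}$$
Let $F$ be $P$, $P_i$, or one of their $(x,t)$-derivatives. By Appendix B.1, $|F|\lesssim P$ and $|\nabla_y^nF|\lesssim1$. Since $\ell_0^n\le N^{-2}$, (12) yields $|\partial_y^\alpha F|\lesssim\ell(y)^{-|\alpha|}(P+\tau)$. By the quotient rule, every derivative of $g$ of order $j\le\lceil s\rceil$ is $\lesssim\ell(y)^{-j}$.

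*Step 2: the smallest scale.* For every $y$,
$$\sup_{y'}P(y')\lesssim\tau^{-\zeta}(P(y)+\tau).$$
If $\kappa=\infty$, this holds because $P\le C$. Otherwise it follows from (5), since $1/(1+\kappa^2\omega_t^2)\ge1-\zeta-O(1/\log N)$.

By (12) with radius $\ell_0$, the Hessian of $P$ within distance $\ell_0$ of $y$ is bounded by some $\Gamma\lesssim\ell_0^{-2}\tau^{-\zeta}(P(y)+\tau)$. For $|v|\le\ell_0$, positivity gives
$$P(y+v)\le P(y+v)+P(y-v)\le2P(y)+\Gamma|v|^2.$$
Hence $\ell(y)\gtrsim\ell_0\tau^{\zeta/2}$.

*Step 3: small scales occupy thin layers.* We claim that, for $\delta\le\ell_0$, the set $\{\ell(y)<\delta\}$ fills at most a fraction $C\delta/\ell_0$ of any cube of side $\ell_0$.

On the tripled cube, a Taylor polynomial $Q$ of degree less than $n$ is within $\tau/10$ of $P+\tau$. If $\ell(y)<\delta$, then $Q(y+v)\ge2Q(y)>0$ for some $|v|\le\delta$. Put $c=1/(2d_y)$. There must be a derivative $W$ of $Q$, possibly $Q$ itself, and a coordinate $l$ with
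$$\delta\,|\partial_lW(y)|>c\,|W(y)|. \tag{13}$$
Otherwise $\delta^{|\alpha|}|\partial^\alpha Q(y)|\le c^{|\alpha|}Q(y)$ for all $\alpha$, and Taylor expansion gives $Q(y+v)\le e^{1/2}Q(y)$, a contradiction.

On a line in direction $l$ where $W\not\equiv0$, we have $W'/W=\sum_z(y_l-z)^{-1}$, summed over fewer than $n$ complex roots. So (13) places $y_l$ within $n\delta/c$ of a root. Fubini's theorem and a union over the finitely many pairs $(W,l)$ prove the claim.

*Step 4: integration.* Sum over dyadic values of $\ell(y)$. For integers $1\le j\le\lceil s\rceil$, Steps 1–3 give
$$\|g\|_{H^j}^2\lesssim N^{2j\epsilon}\tau^{-\zeta(2j-1)/2}.$$
The function $g$ does not depend on $\epsilon$, so the factor $N^{2j\epsilon}$ can be dropped. Interpolate to order $s$ and use $2s-1=D+1$. ∎

### E.2 Upper bound

From now on, set
$$\tau=N^{-2/\mathsf p},\qquad\lambda=\tau^{1+\zeta(D+1)/2},\qquad R_\star=\lceil1/(\eta\lambda)\rceil.$$
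Since $\mathsf p=2+2\gamma+\gamma\zeta(D+1)$, we have $\lambda^{-\gamma}/N=\tau$. Also $N\lambda=\lambda^{1/(D+2)}/\tau$ is a positive power of $N$.

Apply Lemma B.1 to each coordinate, with the comparator $g/B$ from Lemma E.1. Using (I1) and (I3), we get
$$\mathbb E\,\mathcal R(\widehat f_{R_\star})\lesssim\tau,\qquad\mathbb E\|g_{R_\star}\|_{\mathcal H}^2\lesssim\tau^{-\zeta(D+1)/2}. \tag{14}$$
Together with (I4), this proves (a).

For (b), we bound the risk of the first coordinate $Bg_R$ under the law (4).

### E.3 Short training misses the layer

Let $R\le R_\star$. Since $\Phi_R$ increases with $R$, so does $\|g_R\|_{\mathcal H}$. By (14), (I1), and Markov's inequality, with probability at least $1/2$ the function $G=B\Xi g_R$ satisfies $\|G\|_{H^s}^2\lesssim\tau^{-\zeta(D+1)/2}$. We work on this event.

Fix a small $\epsilon>0$. Put $\delta=\tau^{\zeta/2}N^{-\epsilon}\ge\Delta$ and $\delta_0=\delta N^{-\epsilon}$. Let $\mathsf D$ be the forward difference in $y_1$ of order $n=\lceil s\rceil$ and step $\delta$. Let $\mathfrak m$ be Lebesgue measure in $(x,y)$, times mass $\Delta$ at each training time.

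*The trained function has small differences.* For any $F\in H^1$,
$$\|F\|_{L^2(\mathfrak m)}^2\le2\|F\|_{L^2}^2+2\Delta^2\|\partial_tF\|_{L^2}^2.$$
Apply this to $\mathsf DG$. Plancherel's theorem and $D+1\ge3$ give
$$\|\mathsf DG\|_{L^2(\mathfrak m)}^2\le C(\delta^{2s}+\Delta^2\delta^{2s-2})\|G\|_{H^s}^2\lesssim\delta N^{-3\epsilon}. \tag{15}$$

*The target has large differences.* Define $\xi_\star>0$ by $e^{-\xi_\star^2/2}=\delta_0^{2/\zeta}$. Let $E$ be the set where
$$\xi_1\in[\xi_\star,\xi_\star+1],\qquad y_1\in(0,\delta N^{-2\epsilon}],\qquad t\in[t_0,t_0+1/\log N],$$
and all other coordinates of $x$ and $y$ lie in $[0,1]$. Then $\mathfrak m(E)\approx\delta N^{-2\epsilon}$. Also $\Xi=1$ on the translates of $E$ by $0,\delta,\dots,n\delta$ in the direction $y_1$.

For these $(x,t)$, the noised uniform component has density $\approx\delta_0^{2/\zeta}$. The noised component $\Pi$ has density $\approx\delta_0^{2/\zeta-2}$. Indeed, this density is $\approx e^{-\xi_\star^2/(2+2r)}$ in the Gaussian case and $e^{-O(\xi_\star)}\approx1$ in the Laplace case.

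The posterior odds of $\Pi$ are therefore $\approx(y_1/\delta_0)^2$. They tend to zero on $E$, and to infinity on its $n$ nonzero translates. The posterior means within the two components do not depend on $y$. One lies in $[-1,1]$, and the other tends to infinity. Thus $|\mathsf Df_1^\star|\ge1$ on $E$ for large $N$.

*Conclusion.* Comparing with (15) gives $\|\mathsf D(G-f_1^\star)\|_{L^2(E,\mathfrak m)}^2\gtrsim\delta N^{-2\epsilon}$. So, on one of the $n+1$ translates of $E$,
$$\int|G-f_1^\star|^2\,d\mathfrak m\gtrsim\delta N^{-2\epsilon}.$$
There the density of $Y_1$ is $\gtrsim1/\delta$, so the law of $U$ has density $\gtrsim\delta_0^{2/\zeta}/\delta$ with respect to $\mathfrak m$. The risk is therefore $\gtrsim\tau N^{-2\epsilon-4\epsilon/\zeta}$. Since $\epsilon$ is arbitrary, the expected risk is $\gtrsim\tau$.

### E.4 Long training fits the label noise

Let $R\ge R_\star$.

*Counting eigenvalues.* Put $h=\lambda^{1/(2s)}N^\epsilon$ with $\epsilon$ small, so that $\Delta\ll h\ll1$. Place order $h^{-(D+1)}$ disjoint bumps of scale $h$ in the box
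$$|x|_\infty\le1,\qquad y\in[\tfrac12,1]^{d_y},\qquad t\in[t_0,t_0+1].$$
A combination of these bumps with coefficient vector $\mathbf c$ has squared population norm at least $c\,h^{D+1}|\mathbf c|^2$. By (I1), its squared $\mathcal H$-norm is $\lesssim h^{D+1-2s}|\mathbf c|^2$.

By the min–max principle, and since $\epsilon$ is arbitrary, $\Sigma$ has $\gtrsim\lambda^{-\gamma}$ eigenvalues of size at least $3\lambda$. On the event (7), $\Sigma_N$ then has $\gtrsim\lambda^{-\gamma}$ eigenvalues $v_j\ge\lambda$. Their unit eigenvectors satisfy $\langle e_j,\Sigma e_j\rangle\ge v_j/3$, again by (7).

*Label variance.* Condition on all inputs $U_i$ and on the integer parts of the clean first coordinates. With probability tending to one, (7) holds, these integer parts have absolute value at most $B-1$, and $|U_i|=O(\log N)$ for all $i$.

On this event no label is clipped, and the clean first coordinates are conditionally independent. Each has a density on a unit interval whose logarithm is $O(\log N)$-Lipschitz. That density is $O(\log N)$, so each normalized label has conditional variance $\gtrsim1$.

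The iterate $g_R$ is linear in the labels. Its conditional risk is at least its conditional variance, which is
$$\gtrsim\frac1N\sum_jv_j\Phi_R(v_j)^2\langle e_j,\Sigma e_j\rangle\gtrsim\frac{\lambda^{-\gamma}}N=\tau.$$
Here we used $v\Phi_R(v)\ge1-e^{-1}$ for $v\ge\lambda$ and $R\ge R_\star$.

The bounds of E.3 and E.4 are uniform in $R$, and (I3) transfers them to the finite networks. This proves (b). ∎

## F Proof of Theorem 3

Use Appendix B.1 with $\kappa=\infty$. Given $(y,t)$, the observation in decoy training has density $(p+q)/2$. The regression functions are
$$a_0=\frac p{p+q},\qquad a_i=\frac{a_0f_{B,i}}B.$$
Consider their truncated versions
$$\widetilde a_0=\frac{\Xi P}{P+q},\qquad\widetilde a_i=\frac{\Xi P_i}{B(P+q)}=\frac{\widetilde a_0\bar f_i}B.$$
On $\Omega$, $(p+q)|a_0-\widetilde a_0|\le p-P$. Everywhere, $0\le\widetilde a_0\le a_0$ and $(p+q)a_0^2\le p$. Appendix B.1 therefore gives $\|\widetilde a_i-a_i\|^2\lesssim N^{-2}$ under the decoy input law, for $0\le i\le d$.

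On $\operatorname{supp}\Xi$ we have $q\gtrsim1$, and the derivatives of $q$ are bounded. Each $\widetilde a_i$ thus has $C^k$ norm $\lesssim1$, without any use of (1).

Put $\lambda=1/(\eta R)$. Convolve $\widetilde a_i$, at scale $\lambda^{1/(2s)}$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,k-1$ vanish. The result has squared uniform error $\lesssim\lambda^{\bar k/s}$ and squared $H^s$ norm $\lesssim\lambda^{\bar k/s-1}$. Its support has polylogarithmic radius, so the norm comparison in (I1) still applies.

Since $D+2<2\bar k+D+1$, the product $N\lambda$ grows as a power of $N$. Lemma B.1 and (I3) give, for $\mathcal E=\sum_{i=0}^d\|\widehat a_i-a_i\|^2$,
$$\mathbb E\,\mathcal E\lesssim\lambda^{\bar k/s}+\lambda^{-\gamma}/N\approx N^{-2\bar k/(2\bar k+D+1)}.$$

By (6),
$$p\,|\widehat f_i-f_{B,i}|\le4B(p+q)\big(|\widehat a_0-a_0|+|\widehat a_i-a_i|\big).$$
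Integrate at each training time and apply Cauchy–Schwarz. This gives $\mathcal R_1(\widehat f)\lesssim\mathcal E+N^{-2}$. Because $|\widehat f_i-f_{B,i}|\le2B$, it also gives $\mathcal R(\widehat f)\lesssim\mathcal E^{1/2}+N^{-2}$. Proposition C.1 and Jensen's inequality complete the proof. ∎
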